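\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Gr}{\widehat{G}_{\rho}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\rr}{\textcircled{r}}
\DeclareMathOperator{\SQ}{SQ}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\slack}{slack}

\title{Almost Tight Accuracy Lower Bounds for\\ Distributed Laplacian Solvers on Layered Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anagnostides \rr{} Lenzen \rr{} Haeupler \rr{} Zuzic \rr{} Gouleakis solve Laplacian systems to accuracy $\eps$ in $N^{o(1)}\SQ\cdot\log(1/\eps)$ rounds on any $N$-node network of known topology and shortcut quality $\SQ$. Their lower bound accounts only for the factor $\SQ$. We show that the \emph{product} of the two factors is necessary, for arbitrary algorithms, on every layered network with enough layers, when edges of weight zero are allowed.

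Let $G$ be any connected graph with $n$ nodes, $m$ edges and diameter $D$. Let $\Gr$ be its $\rho$-layered version, with $N=\rho n$ nodes, and let $\eps\le N^{-c}$ for a large constant $c$. With zero weights allowed, every solver on $\Gr$ needs $\tOm(\SQ(G)\log(1/\eps))$ rounds as long as $\log(1/\eps)\le(\rho/mn)^{1/4}$. For $\rho\le\poly(n)$ this is tight up to $N^{o(1)}$. With strictly positive weights and $B$-bit messages, we prove a bound of $\Omega(D\log(1/\eps)/\log N)$ as long as $\log(1/\eps)\le(\rho/mnB)^{1/5}$. On a layered path, by contrast, nodes that know the matrix can solve the system exactly in $O(D)$ rounds.

In the HYBRID model we exhibit networks that require $\Omega(\log(1/\eps)/\log N)$ rounds for $c\log N\le\log(1/\eps)\le(N/B)^{1/6}$, even with unlimited local bandwidth and $B$ global bits per node and round.

All three bounds come from a round lower bound for iterated matrix--vector multiplication, in a two-party model with one narrow fast channel and one wide slow channel.
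\end{abstract}

\section{Introduction}

Since the work of Spielman and Teng~\cite{ST14}, fast Laplacian solvers have followed a common plan: compute a crude solution, then correct it repeatedly. Reaching accuracy $\eps$ takes about $\log(1/\eps)$ corrections. Distributed solvers inherit this plan. Forster, Goranci, Liu, Peng, Sun and Ye~\cite{FGL} gave a CONGEST algorithm with $N^{o(1)}(\sqrt N+D)\log(1/\eps)$ rounds on $N$-node networks of diameter $D$. Anagnostides \rr{} Lenzen \rr{} Haeupler \rr{} Zuzic \rr{} Gouleakis~\cite{ALH} replaced $\sqrt N+D$ by the \emph{shortcut quality} $\SQ$ of the network when the topology is known. They also proved that $\tOm(\SQ)$ rounds are necessary on every network.

The lower bounds in these two papers do not grow with the accuracy. They therefore leave a polynomial gap once polynomially many digits are requested. There is some reason to hope for a faster algorithm. Distributed computations can often be pipelined: summing $p$-bit numbers over a network takes $O(D+p)$ rounds, not $Dp$.

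\begin{quote}\centering
\emph{Can the digits of a Laplacian solution be pipelined, or must a solver pay the shortcut quality again for every few digits?}
\end{quote}

We show that it must pay again on the \emph{layered graphs} of~\cite{ALH}, given enough layers and allowing zero weights. The layered graph $\Gr$ consists of $\rho$ copies of a graph $G$, with the copies of each node joined in a clique. It was introduced as a tool for upper bounds, and a main theorem of~\cite{ALH} says that layering increases the shortcut quality by at most a polylogarithmic factor. We use a second feature of the same construction: a clique stores about $\rho^2$ weights, but only $\rho$ edges lead to each neighboring clique. Vectors can thus move through the network, while matrices cannot.

The same paper gives an $N^{o(1)}\log(1/\eps)$-round solver in the HYBRID model, where nodes also have a limited all-to-all channel. Here $\log(1/\eps)$ is the only factor that can be polynomial. One might blame it on the short messages, since each node has to output that many bits.

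\begin{quote}\centering
\emph{Does the factor $\log(1/\eps)$ disappear when a single message can hold all the digits of a number?}
\end{quote}

It does not. For a polynomial range of accuracies, polynomially long messages save at most a logarithmic part of this factor.

\subsection{Overview of our Contributions and Techniques}

We first prove a two-party lower bound (Section~\ref{sec:chase}) and then transfer it to Laplacian solvers (Section~\ref{sec:lap}).

\subsubsection{The Matrix Chasing Problem}

Alice and Bob alternately hold random binary $d\times d$ matrices $A_1,\dots,A_\ell$ and want to compute $A_\ell\cdots A_1v$. They can do so by passing the current vector back and forth $\ell$ times. We show that $\Omega(\ell)$ exchanges are needed even if each carries $d^2/\poly(\ell)$ bits. The reason is an entropy inequality (Lemma~\ref{lem:entropy}): if $A$ and $v$ are independent, then over $\mathbb F_2$,
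\[
H(Av\mid v)\ \ge\ H(v)-2\sqrt{d^2-H(A)}-1 .
\]
The coefficient of $H(v)$ is exactly one, so the inequality can be iterated polynomially many times.

This would suffice to multiply $\log(1/\eps)$ by the diameter. To reach the shortcut quality we must handle networks in which a few short routes run alongside many long ones. We model these by protocols that proceed in \emph{epochs}. In each epoch the players converse freely over a narrow channel and then exchange one long message each. They solve many chains at once, and the narrow channel does let them push some chains far ahead. Theorem~\ref{thm:chase} shows that $\Omega(\ell)$ epochs are still needed to finish all of them.

\subsubsection{Lower Bounds for Laplacian Solvers}

We encode matrix chasing \emph{exactly} in a Laplacian system on $\Gr$ with polynomially bounded integer weights. Each multiplication consumes $O(\log N)$ bits of accuracy. In the following statements $G$ is any connected graph with $n\ge2$ nodes, $m$ edges and diameter $D$. We write $N=\rho n$, and $c$ is a sufficiently large absolute constant. The bounds apply to randomized algorithms that know the topology (Supported-CONGEST), and hence also to CONGEST.

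\begin{theorem}\label{thm:sq}
Suppose that $c\log N\le\log(1/\eps)\le(\rho/mn)^{1/4}$. Every $\eps$-solver for nonnegative weights on $\Gr$ with $O(\log N)$-bit messages takes $\tOm(\SQ(G)\log(1/\eps))$ rounds.
\end{theorem}

For $\rho\le\poly(n)$, the solver of~\cite{ALH} takes $N^{o(1)}\SQ(G)\log(1/\eps)$ rounds on these instances. In this range it is therefore almost optimal in the topology and the accuracy simultaneously, whatever the base graph $G$ is.

The instances behind Theorem~\ref{thm:sq} give some edges weight zero, although the positive edges always form a connected spanning subgraph. If all weights must be positive, as in the formulation of~\cite{ALH}, we obtain the diameter in place of the shortcut quality. This bound tolerates very long messages.

\begin{theorem}\label{thm:diam}
Suppose that $c\log N\le\log(1/\eps)\le(\rho/mnB)^{1/5}$. Every $\eps$-solver for positive weights on $\Gr$ with $B$-bit messages takes $\Omega(D\log(1/\eps)/\log N)$ rounds.
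\end{theorem}

For $\rho\le\poly(n)$, this is again tight up to $N^{o(1)}$ whenever $\SQ(G)\le Dn^{o(1)}$, for example when $G$ is planar or excludes a fixed minor. The next proposition collects three simple upper bounds that locate the source of the difficulty.

\begin{proposition}\label{prop:upper}
The following hold in Supported-CONGEST with $O(\log N)$-bit messages.
\begin{enumerate}
\item[(a)] Any Laplacian system on $\Gr$ can be solved exactly in $O(\rho n+m)$ rounds.
\item[(b)] If all nodes know the weights in advance, $O(n)$ rounds suffice.
\item[(c)] If $G$ is a path and $r\le\poly(N)$, then $r$-congested part-wise aggregation on $\Gr$ can be solved with high probability in $\tO(D+r)$ rounds.
\end{enumerate}
\end{proposition}

By (a), some polynomial upper limit on $\log(1/\eps)$ is unavoidable in both theorems. For (b) and (c), let $G$ be a long path, $\rho=D^8$ and $\log(1/\eps)=D$. Theorem~\ref{thm:diam} then gives $\tOm(D^2)$ rounds. Yet a solver that knows the matrix needs $O(D)$ rounds, and aggregation with congestion $\log(1/\eps)$ needs $\tO(D)$. So the aggregation primitive of~\cite{ALH} pipelines perfectly on this network, while Laplacian solving does not.

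Our last result shows that the HYBRID solver of~\cite{ALH} is optimal up to $N^{o(1)}$ in a polynomial range of accuracies, even against algorithms with far more bandwidth.

\begin{theorem}\label{thm:hybrid}
Let $N$, $B\ge1$ and $\eps$ satisfy $c\log N\le\log(1/\eps)\le(N/B)^{1/6}$. There is a network with between $N/2$ and $N$ nodes on which every $\eps$-solver for positive weights takes $\Omega(\log(1/\eps)/\log N)$ rounds, even if local edges have unlimited bandwidth and each node may send $B$ bits globally per round.
\end{theorem}

\subsection{Further Related Work}

The lower bounds of~\cite{FGL,ALH} are reductions from connectivity problems, and they use only $O(\log N)$ digits of the solution. They rest on the simulation method of Das Sarma et al.~\cite{DHK} and on its extension to all networks through \emph{moving cuts}, due to Haeupler, Wajc and Zuzic~\cite{HWZ20,HWZ21}. Nanongkai, Das Sarma and Pandurangan~\cite{NDP} used bounded-round communication complexity to make the diameter appear multiplicatively in a lower bound for random walks. Our simulation combines their idea with moving cuts. The hybrid models we consider originate in~\cite{AGG,AHK}.

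In distributed optimization, Arjevani and Shamir~\cite{AS} and Scaman et al.~\cite{SBB} proved round lower bounds proportional to $\log(1/\eps)$, the latter with the diameter as a further factor. Their hard quadratic functions alternate between two parties, as ours do. Those multi-round bounds apply to algorithms whose iterates lie in prescribed linear spans. Ours allow arbitrary messages. The total number of bits needed to solve linear systems is studied in~\cite{VWW}.

Matrix chasing is a relative of pointer chasing~\cite{NW}. Ordinary pointers are too easy here, since a table of pointers between layers has only $\tO(\rho)$ bits and can be shipped whole. Assadi, Chen and Khanna~\cite{ACK} obtained near-quadratic bounds against polynomially many rounds by hiding each pointer in a set intersection instance. We need a problem that a linear system can evaluate, and we need to allow the fast channel. The fact that products of independent sources over $\mathbb F_2$ are hard to predict is familiar from two-source extractors~\cite{CG} and from memory lower bounds for learning~\cite{Raz}. Lemma~\ref{lem:entropy} is a form of it suited to iteration. Our encoding uses Gremban's reduction from diagonally dominant matrices to Laplacians~\cite{Gre}.

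\section{Preliminaries}\label{sec:prel}

\paragraph{General notation} Logarithms are binary, $[k]=\{1,\dots,k\}$, and $p=\log(1/\eps)$. Shannon entropy and mutual information are $H$ and $I$. The symbols $\tO$ and $\tOm$ hide powers of $\log N$.

\paragraph{The layered graph} The nodes of $\Gr$ are the pairs $(u,a)\in V(G)\times[\rho]$. We say that $(u,a)$ lies \emph{over} $u$ and in \emph{layer} $a$. Any two nodes over the same $u$ are joined by a \emph{clique edge}. For each $uv\in E(G)$ and each $a$, a \emph{layer edge} joins $(u,a)$ and $(v,a)$.

\paragraph{Communication models} Nodes know the network, share random bits, and have unlimited computing power. In Supported-CONGEST with bandwidth $B$, each node sends a $B$-bit string over each incident edge in every round. In our hybrid model, local messages are unbounded. In addition, each node sends in every round a list of global messages, encoded with their addresses in $B$ bits. If a node is sent more than it can receive, we let the senders with the smallest identifiers take priority. For suitable $B=O(\log^2N)$, this model can run every algorithm for the HYBRID model of~\cite{ALH}.

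\paragraph{Laplacian systems} An instance consists of integer edge weights $0\le w_e\le N^{20}$ and an integer vector $b$ with zero sum and $\|b\|_\infty\le N^{20}$. The edges of positive weight must form a connected spanning subgraph. All edges, including those of weight zero, can be used for communication. Each node knows its entry of $b$ and its incident weights. Let $L$ be the Laplacian, so that $\|x\|_L^2=x^TLx=\sum_{uv}w_{uv}(x(u)-x(v))^2$. In an \emph{$\eps$-solver}, each node outputs its entry of a vector $\tilde x$ which, with probability at least $1-1/N$, satisfies
\[
\|\tilde x-L^\dagger b\|_L\le\eps\|L^\dagger b\|_L .
\]
A solver \emph{for positive weights} need only handle instances with all $w_e\ge1$. A solver \emph{for nonnegative weights} handles all instances.

Let $L_1$ be the Laplacian of the network with unit weights. Its eigenvalues are at most $N$, and the nonzero eigenvalues of $L$ are at least $N^{-2}$. Hence
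\begin{equation}\label{eq:unit}
L_1\preceq N^3L .
\end{equation}

\paragraph{Shortcut quality} Given disjoint connected node sets $S_1,\dots,S_k$ of $G$, a shortcut assigns a subgraph $H_i$ to each $S_i$. Its quality is the largest diameter of a graph $G[S_i]\cup H_i$ plus the largest number of subgraphs $H_i$ sharing an edge. The parameter $\SQ(G)$ is the best achievable quality for the worst choice of sets. In \emph{$r$-congested part-wise aggregation}, each node belongs to at most $r$ connected sets, called parts. It knows their identifiers and holds an $O(\log N)$-bit value for each. The members of every part must learn an aggregate, such as the sum, of its values.

\begin{theorem}[\cite{ALH}]\label{thm:source}
Every $N$-node network of shortcut quality $\SQ$ has a Supported-CONGEST $\eps$-solver for positive weights with $N^{o(1)}\SQ\cdot\log(1/\eps)$ rounds and $O(\log N)$-bit messages. Moreover, $\SQ(\Gr)=\tO(\SQ(G))$ for $\rho\le\poly(n)$.
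\end{theorem}

The round bound extends to nonnegative weights by standard iterative refinement. Indeed, $N^3L+L_1$ has positive weights, and by~\eqref{eq:unit} it approximates $N^3L$ within a factor of two. We use Theorem~\ref{thm:source} only for comparison.

\begin{definition}[Moving Cut]
A \emph{$(q,\gamma,\beta)$-moving cut} of $G$, for integers $q>\gamma\ge0$ and $\beta\ge1$, consists of node-disjoint paths $P_1,\dots,P_q$, with $P_i$ joining $s_i$ to $t_i$, and of integer edge lengths $\lambda_e\ge1$. We require that $\sum_e(\lambda_e-1)=\gamma$ and that every $s_i$ has $\lambda$-distance at least $\beta$ from every $t_j$.
\end{definition}

Note that $\beta\le n-1+\gamma<2n$. The following is the only external result, beyond textbook facts, that our lower bounds use.

\begin{theorem}[{\cite[Lemma 2.8 and Section 5.3 of the full version]{HWZ21}}]\label{thm:hwz}
Every connected graph $G$ on $n\ge2$ nodes has a $(q,\gamma,\beta)$-moving cut with $\beta=\Omega(\SQ(G)/\log^{O(1)}n)$.
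\end{theorem}

\section{The Matrix Chasing Problem}\label{sec:chase}

\begin{definition}[Matrix Chasing]
The problem has four parameters: the number of chains $q$, an even length $\ell$, the dimension $d$ and the word size $\omega$. The input consists of vectors $v_{i,0}\in\{0,\dots,2^\omega-1\}^d$ and matrices $A_{i,j}\in\{0,1\}^{d\times d}$, for $i\in[q]$ and $j\in[\ell]$, all uniform and independent. Alice holds the vectors and the matrices with even $j$. Bob holds the matrices with odd $j$. Put
\[
v_{i,j}=A_{i,j}v_{i,j-1}\bmod 2^\omega,\qquad V_j=(v_{1,j},\dots,v_{q,j}).
\]
The goal is to compute $V_\ell$. We write $\mu=qd\omega$ for the number of bits in each $V_j$.
\end{definition}

\begin{definition}[Epoch Protocol]
An epoch has two stages. First the players exchange \emph{fast bits}, with any amount of interaction. Then each sends one \emph{slow message}. The two slow messages are simultaneous, so neither depends on the other. The order and lengths of all messages are fixed in advance, and the output is a function of the transcript.
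\end{definition}

Since the input is random, we may fix the players' coins and assume that protocols are deterministic. This section proves the following theorem.

\begin{theorem}\label{thm:chase}
Consider an epoch protocol with at most $\ell/2$ epochs, at most $\mu/10$ fast bits per epoch, and at most $C$ bits in total. If
\begin{equation}\label{eq:budget}
\frac{C}{q\ell}+\omega d\log(d+1)\ \le\ \Big(\frac{d}{30\ell}\Big)^2,
\end{equation}
then the protocol outputs $V_\ell$ with probability less than $2/3$.
\end{theorem}

\subsection{Multiplication Preserves Entropy}

\begin{lemma}\label{lem:entropy}
Let $A\in\mathbb F_2^{d\times d}$ and $v\in\mathbb F_2^d$ be independent conditioned on a random variable $W$. Then
\[
H(Av\mid v,W)\ \ge\ H(v\mid W)-2\sqrt{d^2-H(A\mid W)}-1 .
\]
\end{lemma}

\begin{proof}
By concavity of the square root, it suffices to treat constant $W$. Put $\Delta=d^2-H(A)$ and $s=\lfloor\sqrt\Delta\rfloor+1$. Let $v_1,\dots,v_s$ be copies of $v$, independent of each other and of $A$, and let $r$ be the dimension of their span.

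For fixed $v_1,\dots,v_s$, the linear map $A\mapsto(Av_1,\dots,Av_s)$ has fibers of size $2^{d^2-rd}$. Its value therefore has entropy at least $rd-\Delta$. Subadditivity gives
\[
s\,H(Av\mid v)\ \ge\ d\,\mathbb E[r]-\Delta .
\]
Let $S_k$ be the span of $v_1,\dots,v_{k-1}$. Given $S_k$, we can describe $v_k$ by one bit saying whether $v_k\in S_k$, followed by $s-1$ bits if it is and $d$ bits if it is not. Thus
\[
H(v)=H(v_k\mid S_k)\le s+d\Pr[v_k\notin S_k].
\]
Summing over $k$ gives $d\,\mathbb E[r]\ge s(H(v)-s)$. Hence $H(Av\mid v)\ge H(v)-s-\Delta/s\ge H(v)-2\sqrt\Delta-1$.
\end{proof}

\subsection{Slow Messages Advance the Chains by One Step}

Fix a protocol, and let $X$ and $Y$ be the inputs of Alice and Bob. Let $\Pi$ be the full transcript and $\Pi_k$ the transcript of the first $k$ epochs. Let $\Pi'_k$ consist of $\Pi_k$ and the fast bits of epoch $k+1$. We pad the protocol with empty epochs at both ends, so that these are defined for every integer $k$.

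We repeatedly use the rectangle property. Suppose that $X$ and $Y$ are independent given $Z$. Then they remain independent if we also condition on a function of $(X,Z)$, and this leaves the conditional law of $Y$ unchanged. The same holds with the players exchanged. Each $V_j$ is a function of $V_{j-1}$ and of one player's input, so the property applies to the sequence $V_0,V_1,\dots$ as it does to messages.

Order the input as follows: first $V_0$, then the matrices $A_{i,j}$ by increasing $j$, with ties broken by $i$. Define
\[
\Delta_{i,j}=d^2-H(A_{i,j}\mid \Pi,\text{ the input preceding }A_{i,j}).
\]
By the chain rule, $\sum_{i,j}\Delta_{i,j}\le H(\Pi)\le C$. Finally, put
\[
\Lambda=\omega d\log(d+1),\qquad \eta_j=\omega\sum_{i=1}^q\Big(2\sqrt{\Delta_{i,j}+\Lambda}+1\Big).
\]

\begin{lemma}\label{lem:step}
For every integer $k$ and every $0\le j<\ell$,
\[
H(V_{j+1}\mid V_{\le j},\Pi_{k+1})\ \ge\ H(V_j\mid V_{<j},\Pi'_k)-\eta_{j+1}.
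\]
\end{lemma}

\begin{proof}
Assume that $j$ is even; the other case is symmetric. Then $V_j$ is a function of $(X,V_{<j})$, and Bob holds the matrices $A_{i,j+1}$. Let $Z$ consist of $V_{<j}$, $\Pi'_k$ and Bob's slow message in epoch $k+1$. This message is a function of $(Y,\Pi'_k)$, and Alice's slow message is a function of $(X,\Pi'_k)$. The rectangle property therefore gives
\[
H(V_j\mid Z)=H(V_j\mid V_{<j},\Pi'_k),\qquad H(V_{j+1}\mid V_j,Z)=H(V_{j+1}\mid V_{\le j},\Pi_{k+1}).
\]
It remains to prove that $H(V_{j+1}\mid V_j,Z)\ge H(V_j\mid Z)-\eta_{j+1}$.

Split $V_j$ into bit planes $u_1,\dots,u_{q\omega}\in\{0,1\}^d$. List them chain by chain, and within a chain from the least significant bit upward. Split $V_{j+1}$ into $u'_1,\dots,u'_{q\omega}$ in the same way. Fix an index $r$, let $i$ be its chain, and write $A=A_{i,j+1}$. Let $W$ consist of
\begin{itemize}
\item $Z$ and $u_{<r}$;
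\item the matrices $A_{i',j+1}$ with $i'<i$;
\item the \emph{integer} vectors $Au_{r'}\in\{0,\dots,d\}^d$, for the planes $r'<r$ of chain $i$.
\end{itemize}
Then $W$ determines $u'_{<r}$. It also determines the carry into plane $r$, so $u'_r$ equals $Au_r$ plus a function of $W$, modulo $2$.

Given $Z$, the planes $u_{<r}$ are a function of $X$. Given $(Z,u_{<r})$, the rest of $W$ is a function of $Y$. Hence $X$ and $Y$ are independent given $W$, and $H(u_r\mid W)=H(u_r\mid u_{<r},Z)$. The first two items of $W$ are determined by $\Pi$ and the input preceding $A$. The third has entropy at most $\Lambda$. Hence $d^2-H(A\mid W)\le\Delta_{i,j+1}+\Lambda$.

Using the independence of $A$ and $V_j$ given $W$, and then Lemma~\ref{lem:entropy}, we obtain
\begin{align*}
H(u'_r\mid u'_{<r},V_j,Z)&\ge H(Au_r\bmod2\mid V_j,W)\\
&=H(Au_r\bmod 2\mid u_r,W)\\
&\ge H(u_r\mid u_{<r},Z)-2\sqrt{\Delta_{i,j+1}+\Lambda}-1 .
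\end{align*}
Summing over $r$ completes the proof.
\end{proof}

\subsection{Accounting for the Fast Bits}

Lemma~\ref{lem:step} carries entropy along the diagonals of the table indexed by epochs $k$ and steps $j$. The fast bits may exhaust the entropy on some diagonals, but there are too few of them to do so on all.

\begin{proof}[Proof of Theorem~\ref{thm:chase}]
Define
\[
f(k,j)=H(V_j\mid V_{<j},\Pi_k)-H(V_j\mid V_{<j},\Pi'_k)\ \ge\ 0 .
\]
By the chain rule, $\sum_jf(k,j)=I(V_{\le\ell};\Pi'_k\mid\Pi_k)\le\mu/10$. This sum vanishes for the empty epochs, so the total of all $f(k,j)$ is at most $(\ell/2)(\mu/10)$. Hence some offset $a\in[\ell/2]$ satisfies $\sum_jf(j-a,j)\le\mu/10$.

Put $g_j=H(V_j\mid V_{<j},\Pi_{j-a})$. Then $g_0=\mu$, and Lemma~\ref{lem:step} gives $g_{j+1}\ge g_j-f(j-a,j)-\eta_{j+1}$. The left side of~\eqref{eq:budget} is at least one, so $d\ge30\ell$. By concavity and~\eqref{eq:budget},
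\[
\sum_{j=1}^{\ell}\eta_j\le q\ell\omega\Big(2\sqrt{C/(q\ell)+\Lambda}+1\Big)\le q\ell\omega\cdot\frac{3d}{30\ell}=\frac{\mu}{10}.
\]
Since $\ell-a\ge\ell/2$, we have $\Pi_{\ell-a}=\Pi$. Therefore $H(V_\ell\mid\Pi)\ge g_\ell\ge4\mu/5$. Success probability $2/3$ would imply $H(V_\ell\mid\Pi)\le1+\mu/3$ by Fano's inequality. As $\mu\ge30$, this is impossible.
\end{proof}

\section{Lower Bounds for Laplacian Solvers}\label{sec:lap}

Throughout this section $\Gr$ has between $N/2$ and $N$ nodes (exactly $N$, except in Section~\ref{sec:hybrid}). We assume that $p\ge c_0\log N$ for a large constant $c_0$, and that $\rho\ge p^4$. In particular, $N$ is large. The constant in our theorems is $c=2c_0$.

Let $R$ be the power of two in $[N,2N)$, and set
\[
Q=R^4,\qquad\kappa=\log Q,\qquad\ell=2\Big\lfloor\frac{p}{8\kappa}\Big\rfloor,\qquad\omega=\ell\kappa,\qquad d=\Big\lfloor\frac{\rho-1}{4\ell}\Big\rfloor .
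\]
Our assumptions give
\begin{equation}\label{eq:params}
\kappa\ge100,\qquad4\le\ell\le\frac{p}{4\kappa},\qquad\ell=\Theta\Big(\frac p{\log N}\Big),\qquad4\ell d<\rho\le5\ell d .
\end{equation}

\subsection{Encoding Matrix Chasing in a Laplacian System}

In an electrical network, later stages of a computation normally feed back into earlier ones. We avoid this by writing the computation as a triangular system and passing to its normal equations. The coefficients are scaled so that the resulting matrix is diagonally dominant, and so that moving a vector along a whole path costs only $O(1)$ bits of accuracy.

\begin{lemma}\label{lem:encode}
Let $P_1,\dots,P_q$ be node-disjoint paths in $G$, with $P_i$ joining $s_i$ to $t_i\ne s_i$. Each input of matrix chasing with parameters $q,\ell,d,\omega$ can be mapped to a Laplacian instance on $\Gr$ with the following properties.
\begin{enumerate}
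\item[(i)] The inputs of the nodes over $s_1,\dots,s_q$ depend only on Alice's input. Those of the nodes over $t_1,\dots,t_q$ depend only on Bob's. The inputs of all other nodes are fixed.
\item[(ii)] The entries over $s_1,\dots,s_q$ of any solution of accuracy $2^{-p}$ determine $V_\ell$.
\item[(iii)] If $G=P_1$, then all weights are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A triangular system.} For each chain $i$, each $j\in\{1-\ell,\dots,\ell\}$ and each $u\in P_i$, introduce a vector of unknowns $x_{i,j}(u)\in\mathbb R^d$. The indices $j\le0$ serve to assemble $v_{i,0}$ from its digits. Since $2^\omega=Q^\ell$, we can write
\[
v_{i,0}=\sum_{j=1-\ell}^{0}Q^{j+\ell-1}c_{i,j},\qquad c_{i,j}\in\{0,\dots,Q-1\}^d .
\]
Put $c_{i,j}=0$ for $j>0$, let $A_{i,j}$ be the identity for $j\le0$, and put $x_{i,-\ell}=0$.

The \emph{home} of $(i,j)$ is $t_i$ if $j$ is positive and odd, and $s_i$ otherwise. At the home $u$ we impose the \emph{gate equations}
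\[
Q\,x_{i,j}(u)-A_{i,j}\,x_{i,j-1}(u)=Q\,c_{i,j}.
\]
At every other $u\in P_i$, let $u'$ be the neighbor of $u$ on $P_i$ toward the home, and impose the \emph{wire equations}
\[
R^3\big((R+1)\,x_{i,j}(u)-R\,x_{i,j}(u')\big)=0 .
\]
Together these form a nonsingular triangular system $Kx=y$ with integer coefficients.

Traversing $P_i$ multiplies a vector by $\theta_i=(R/(R+1))^{|E(P_i)|}\ge1/3$. The gates with $j\le0$ give $x_{i,0}(s_i)=Q^{1-\ell}v_{i,0}$. For $j\ge1$, the homes of $(i,j-1)$ and $(i,j)$ are opposite ends of $P_i$. Therefore
\begin{equation}\label{eq:solution}
x_{i,\ell}(s_i)=\sigma_i\,A_{i,\ell}\cdots A_{i,1}v_{i,0},\qquad\sigma_i=Q^{1-\ell}(\theta_i/Q)^\ell\ge Q^{-3\ell},
\end{equation}
where the product is taken over the integers. The scalar $\sigma_i$ does not depend on the input. We also have $\|x\|_\infty\le Q$: this holds at the homes with $j\le0$ by summing a geometric series, and neither wires nor later gates increase the maximum.

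\emph{Diagonal dominance.} Let $M=K^TK$, so that $Mx=K^Ty$. For a scalar unknown $z$, define
\[
\slack_z(M)=M_{zz}-\sum_{z'\ne z}|M_{zz'}| .
\]
The matrix $M$ is the sum of the outer products of the rows of $K$, and slack is superadditive. The rows contribute as follows.
\begin{itemize}
\item A gate row contributes at least $Q(Q-d)\ge R^7+R^6$ at the unknown it defines, and at least $-2Q$ at each unknown it reads.
\item A wire row contributes $R^7+R^6$ at the unknown it defines, and $-R^7$ at the unknown it reads.
\end{itemize}
Each unknown is defined by one row. It is read by at most one wire row and at most $d$ gate rows. Hence $\slack_z(M)\ge R^6-2Qd\ge R^6-2R^5\ge\rho$.

\emph{The Laplacian.} Reserve two layers for each index $j$ and each of the $d$ coordinates. This uses $4\ell d<\rho$ layers. Designate one of the remaining layers as the \emph{ground layer}. If $z$ is a coordinate of $x_{i,j}(u)$, let $z^+$ and $z^-$ be the nodes over $u$ in the two corresponding layers. These nodes are distinct for distinct $z$, because the paths are disjoint. Call all other nodes \emph{idle}.

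Start with all weights equal to zero, and make the following additions.
\begin{enumerate}
\item For each pair $\{z,z'\}$ of distinct unknowns with $M_{zz'}<0$, add $|M_{zz'}|$ to the edges $z^+z'^+$ and $z^-z'^-$. If $M_{zz'}>0$, add $M_{zz'}$ to $z^+z'^-$ and $z^-z'^+$.
\item For each $z$, add $\slack_z(M)-\rho$ to the two edges joining $z^+$ and $z^-$ to the ground node of their clique.
\item Add $1$ to every clique edge, and to every layer edge between two idle nodes.
\end{enumerate}
The edges in step 1 exist in $\Gr$. Indeed, a gate row involves only unknowns at a single node of $G$, which yields clique edges. A wire row creates a negative entry between corresponding unknowns at adjacent nodes, which yields layer edges. The cliques and the ground layer make the positive edges connected and spanning. If $G=P_1$, every layer edge either comes from a wire row or joins two idle nodes, which proves (iii).

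Define $\hat x(z^\pm)=\pm x_z$ and $b(z^\pm)=\pm(K^Ty)_z$, and let both vectors vanish at idle nodes. The vector $\hat x$ sums to zero on each clique, so step 3 contributes exactly $\rho\hat x$ to $L\hat x$. Thus
\[
(L\hat x)(z^+)=\sum_{z'\ne z}\big(|M_{zz'}|x_z+M_{zz'}x_{z'}\big)+(\slack_z(M)-\rho)x_z+\rho x_z=(Mx)_z=b(z^+),
\]
and likewise at $z^-$. At a ground node the currents from $z^+$ and $z^-$ cancel. Hence $L\hat x=b$.

All weights and entries of $b$ are integers of absolute value at most $2Q^3\le N^{13}$. Only the gate equations depend on the input. Those at $s_i$ use only Alice's data, and those at $t_i$ use only Bob's. This proves (i).

\emph{Decoding.} We have $\|\hat x\|_L^2=b^T\hat x\le2NQ^4\le Q^6$, and $2^{-p}\le Q^{-4\ell}$. A solution $\tilde x$ of accuracy $2^{-p}$ therefore satisfies $\|\tilde x-\hat x\|_L\le Q^{3-4\ell}<Q^{-3\ell}$. The edge $z^+z^-$ has weight at least one, so
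\[
|\tilde x(z^+)-\tilde x(z^-)-2x_z|<Q^{-3\ell}.
\]
Let $z$ be a coordinate of $x_{i,\ell}(s_i)$. By~\eqref{eq:solution}, the integer nearest to $(\tilde x(z^+)-\tilde x(z^-))/(2\sigma_i)$ is the corresponding coordinate of $A_{i,\ell}\cdots A_{i,1}v_{i,0}$. Reducing modulo $2^\omega$ proves (ii).
\end{proof}

\subsection{The Supported-CONGEST Model}

\begin{lemma}\label{lem:simulate}
Let $G$ have a $(q,\gamma,\beta)$-moving cut, and suppose that
\[
p\ge c_0\log N,\qquad\gamma B\le q\kappa/100,\qquad\rho\ge p^4mn\max\{1,B/\kappa\}.
\]
Consider an algorithm with bandwidth $B$ that solves every instance with nonnegative weights on $\Gr$ to accuracy $2^{-p}$ with probability at least $2/3$. Then it takes $\Omega(\beta p/\log N)$ rounds.
\end{lemma}

\begin{proof}
Let $\tau=\lceil\beta/2\rceil\le n$. By~\eqref{eq:params}, it suffices to rule out an algorithm with at most $(\ell/2-1)\tau$ rounds. Given one, Alice and Bob run it on the instance of Lemma~\ref{lem:encode}, simulating $\tau$ rounds per epoch.

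For a node over $u$, let $h$ be the smaller of $\beta$ and the $\lambda$-distance from $\{s_1,\dots,s_q\}$ to $u$. Then $h=0$ over each $s_i$ and $h=\beta$ over each $t_i$. The value of $h$ is constant on cliques, and it changes by at most $\lambda_e$ along a copy of $e$. We maintain the following invariant: at the start of each epoch, Alice knows the states of all nodes with $h<\beta$, and Bob knows those with $h>0$. It holds initially by Lemma~\ref{lem:encode}(i).

\emph{Fast bits.} For $r=1,\dots,\tau-1$, Alice computes the states after round $r$ of the epoch for the nodes with $h<\beta-r$. Bob does so for the nodes with $h>r$. The only messages of round $r$ that Alice lacks go from a node $v'$ to a node $v$ with $h(v)<\beta-r<h(v')$. Since $h(v')>\beta-r>r-1$, Bob knows the previous state of $v'$, and he sends her these messages. Alice helps Bob symmetrically. A copy of $e$ is involved for at most $\lambda_e-1$ values of $r$ in each direction. The number of fast bits in the epoch is thus at most
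\[
2\gamma\rho B\le2\cdot\frac{q\kappa}{100}\cdot5\ell d=\frac{\mu}{10}.
\]

\emph{Slow messages.} Alice now knows every message sent in the $\tau$ rounds from a node with $h=0$ to a node with $h>0$. Bob knows every message from a node with $h=\beta$ to a node with $h<\beta$. They send these lists simultaneously, using at most $2m\rho\tau B\le2mn\rho B$ bits. With Bob's list, Alice can replay the whole epoch on all nodes with $h<\beta$. Bob does the same on his side. This restores the invariant.

In one final epoch, Alice decodes $V_\ell$ and sends it as a slow message of $\mu$ bits. The protocol succeeds with probability at least $2/3$. It has at most $\ell/2$ epochs, and it uses $C\le\ell(\mu+mn\rho B)$ bits. Since $\rho\le5\ell d$, $\omega=\ell\kappa$ and $\log(d+1)\le\kappa$,
\[
\frac C{q\ell}+\omega d\log(d+1)\le d\ell\,(5mnB+2\kappa^2).
\]
As $d\ge\rho/(5\ell)$, condition~\eqref{eq:budget} holds if $\rho\ge4500\,\ell^4(5mnB+2\kappa^2)$. By~\eqref{eq:params}, this quantity is at most $18p^4(5mnB/\kappa^4+2/\kappa^2)\le\rho$. We have contradicted Theorem~\ref{thm:chase}.
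\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
By splitting messages, we may assume that $B=\lfloor\kappa/100\rfloor$. This costs a constant factor in the number of rounds. Take the moving cut of Theorem~\ref{thm:hwz}. Since $\gamma<q$ and $\rho\ge p^4mn$, Lemma~\ref{lem:simulate} applies. It gives $\Omega(\beta p/\log N)=\tOm(\SQ(G)\,p)$ rounds.
\end{proof}

To pass to positive weights, we solve several perturbed systems in parallel and apply Richardson extrapolation. This costs bandwidth but no additional rounds. The proof is in Appendix~\ref{app:extra}.

\begin{lemma}\label{lem:extra}
Let $N\ge32$ and $16\le p\le N$. Suppose that an $N$-node network has a $T$-round $2^{-p}$-solver for positive weights with bandwidth $B$. Then instances with nonnegative weights, whose weights and entries of $b$ are bounded by $N^{13}$, can be solved to accuracy $2^{-p/2}$ with probability at least $2/3$, in $T$ rounds with bandwidth at most $pB$.
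\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
A shortest path between two nodes at distance $D$, with $\lambda\equiv1$, is a $(1,0,D)$-moving cut. The proof of Lemma~\ref{lem:simulate} uses only instances bounded by $N^{13}$. We may therefore apply it to the algorithm of Lemma~\ref{lem:extra}, with $p/2$ in place of $p$ and bandwidth at most $pB$. Its hypotheses hold because $p/2\ge c_0\log N$, $\gamma=0$ and $\rho\ge p^5mnB$. Hence $T=\Omega(Dp/\log N)$.
\end{proof}

\subsection{The HYBRID Model}\label{sec:hybrid}

Here we make the base graph long enough that local messages cannot carry information between the players in time. Each round of global communication then becomes one epoch.

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
The parameter $\ell$ depends only on $N$ and $p$. Let $G$ be the path $0,1,\dots,\ell$, and let $\rho=\lfloor N/(\ell+1)\rfloor\ge p^4$. Then $\Gr$ has between $N/2$ and $N$ nodes. Apply Lemma~\ref{lem:encode} with $q=1$, $s_1=0$ and $t_1=\ell$. All weights are positive.

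Suppose that a solver takes at most $\ell/2-1$ rounds. After round $r$, Alice will know the states of the nodes over $\{u:u<\ell-r\}$, and Bob those over $\{u:u>r\}$. In particular, Alice always knows the nodes with $u\le\ell/2$, and Bob knows the others. In each round, both players simultaneously send all global messages that originate in their half. Each player then knows all global messages of the round, and also which of them are dropped. The local messages that a player needs come from nodes whose previous states that player knows. So the simulation can continue. At the end, Alice sends $V_\ell$.

This protocol has at most $\ell/2$ epochs, no fast bits, and $C\le\ell(NB+\mu)$ bits in total. We have $N\le2\rho\ell\le10\ell^2d$, so
\[
\frac C\ell+\omega d\log(d+1)\le d\ell^2(10B+2\kappa^2).
\]
As $d\ge N/(10\ell^2)$, condition~\eqref{eq:budget} holds if $N\ge9000\,\ell^6(10B+2\kappa^2)$. This follows from $N\ge Bp^6$ and~\eqref{eq:params}, contradicting Theorem~\ref{thm:chase}. The solver therefore takes at least $\ell/2=\Omega(p/\log N)$ rounds.
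\end{proof}

\section{Conclusions}

Within the stated ranges, the factor $\log(1/\eps)$ in the solvers of~\cite{ALH} reflects a sequential dependence that no algorithm can remove. Three questions remain. First, we do not know whether Theorem~\ref{thm:sq} holds with strictly positive weights. Our extrapolation needs more bandwidth than the simulation allows when $\gamma$ is close to $q$. Second, we have not optimized the exponents $1/4$, $1/5$ and $1/6$. Third, the cliques of the layered graph are essential to our encoding, and it would be interesting to determine which bounded-degree networks allow the digits of a solution to be pipelined.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:extra}}\label{app:extra}

Let $r=\lfloor p/4\rfloor$ and $x=L^\dagger b$. For all $j\in[r]$ in parallel, run the solver with the positive weights $N^5w_e+j$ and the right-hand side $N^5b$. This takes $T$ rounds with bandwidth $rB$. All runs succeed with probability at least $1-r/N\ge3/4$.

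Put $L^{(j)}=L+jN^{-5}L_1$. The exact solution of run $j$ is $x_j=(L^{(j)})^\dagger b$. Since $L^{(j)}\succeq L$, the output $\tilde x_j$ satisfies
\[
\|\tilde x_j-x_j\|_L\le\|\tilde x_j-x_j\|_{L^{(j)}}\le2^{-p}\|x_j\|_{L^{(j)}}\le2^{-p}\|x\|_L .
\]
By~\eqref{eq:unit}, the operator $J=N^{-5}L^\dagger L_1$ has norm at most $N^{-2}$ with respect to $\|\cdot\|_L$ on vectors of zero sum. Hence
\[
x_j=\sum_{k\ge0}j^k(-J)^kx,
\]
and the terms with $k\ge r$ have total norm at most $2N^{-r}\|x\|_L$.

The nodes output $\sum_{j=1}^r\alpha_j\tilde x_j$, where $\alpha_j=(-1)^{j-1}\binom rj$. These coefficients satisfy $\sum_j\alpha_j=1$, $\sum_j\alpha_jj^k=0$ for $0<k<r$, and $\sum_j|\alpha_j|\le2^r$. The error of the output is therefore at most
\[
2^r\big(2N^{-r}+2^{-p}\big)\|x\|_L\le\big(2^{5-p}+2^{-3p/4}\big)\|x\|_L\le2^{-p/2}\|x\|_L .
\]
This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

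(a) The nodes of one layer together hold $O(\rho n+m)$ input numbers. By pipelining over a spanning tree of the layer, all its nodes learn these numbers in $O(\rho n+m)$ rounds. All layers do this at once. Each node then sends what it has learned over all its clique edges, in the same number of rounds. Now every node knows the whole instance and solves it locally.

(b) Use the same procedure for the entries of $b$ alone. Each layer holds $n$ of them.

(c) Using shared randomness, assign an independent uniform layer to each part identifier. In every clique that a part meets, its \emph{proxy} is the node in the assigned layer. Members send their identifiers and values to the proxies in $O(r)$ rounds.

A part is connected, so its proxies form a subpath of one layer. Each clique meets at most $r\rho$ parts. By a Chernoff bound, with high probability every node is the proxy of $O(r+\log N)$ parts. Neighbors within a layer exchange their lists of parts, which identifies the ends of each subpath. One sweep in each direction then computes and distributes the aggregate along the subpath. These sweeps have length $O(D)$ and congestion $O(r+\log N)$, so random starting delays schedule them all in $\tO(D+r)$ rounds with high probability. Finally, the proxies return the results to the members in $O(r)$ rounds. \qed

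\end{document}
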